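# Exact Sampling of Colorings by Recursive Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Huber's theorem that a proper $k$-coloring of a graph with $n$ nodes and maximum degree $\Delta$ can be sampled exactly uniformly in polynomial expected time when $k>\Delta(\Delta+2)$. Our algorithm proposes a color for a node and asks each neighbor whether it has that color. Nearly all of these questions are settled by one random number, and the rest by recursion on a smaller graph. Exactness follows by induction on the number of nodes, and the running time from a binomial tail bound. No Markov chain or coupling is used, and the factor $\ln n$ in the original bound disappears. A second algorithm, which differs only in how the questions are answered, needs just $k>3\Delta$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and maximum degree $\Delta\ge1$. An *exact sampling algorithm* halts with probability 1 and outputs each proper $k$-coloring of $G$ with the same probability. The first to run in polynomial expected time was given by Huber [7, Theorem 1]. We give a new proof of his result, in a slightly stronger form. Write

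$$M=\frac{k-\Delta}{k-\Delta(\Delta+2)}\;n .$$

**Theorem 1** *For $k>\Delta(\Delta+2)$ there is an exact sampling algorithm whose running time $T$ satisfies*

$$E[T]\le 4M\le 8M\ln n$$

*and $P(T>\delta E[T])<(1/4)^\delta$ for every real $\delta\ge1$.*

The range of $\delta$ is left unstated in [7]. Some restriction is necessary, since integrating the tail bound over all $\delta>0$ would give $1\le1/\ln4$.

Time in [7] is counted in steps of a bounding chain. One step reads up to $\Delta$ sets of up to $\Delta+1$ colors each. Our algorithm is made of *trials*, each of which draws one color and does constant work at each of at most $\Delta$ neighbors. We therefore count $\Delta$ trials as one step. This exchange rate matters only for the tail bound on graphs with $n<\Delta(\Delta+1)$. Even if every trial is charged a full step, the expected time to produce the sample is at most $M$ on all graphs, and the whole theorem holds when $n\ge\Delta(\Delta+1)$.

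The shortest earlier proof we know is Huber's later version [8, Section 5]. It needs a Markov chain with uniform stationary distribution, a second chain on sets of colors that bounds the first, and a drift estimate for the second chain. Coupling from the past [12] then turns coalescence into a sample. More elaborate bounding chains reduce the number of colors to $k>3\Delta$ [3], about $8\Delta/3$ [9], and about $5\Delta/2$ [5]. K. Bhandari and Huber [2] obtain linear time for $k>3.637\Delta+1$ with a randomness recycler that tracks four kinds of nodes. The proof here consists of one induction (Lemma 1) and one count of coin flips (Lemma 2), and it quotes no result on sampling.

Several ingredients come from earlier work.

- Sampling one node at a time is the self-reduction of Jerrum, Valiant, and Vazirani [10].
- Erasing a color from one neighbor after another, so that the probabilities telescope, underlies the recursion of Gamarnik and Katz [6]. A similar search of the neighbors appears in [2].
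- Drawing a random number first, and recursing on the neighbors only if it leaves the outcome in doubt, is the idea of Anand and Jerrum [1], whose algorithm is the closest to ours. See [13] for recent general samplers based on recursion.
- Asking only whether a node has one given color is a device of Liu, Wang, and Yin [11], who use it in a backward simulation of the Glauber dynamics (see also the account in [4]).

Applied directly to a node and its neighbors, the method of [1] always recurses, because any color might be blocked. We combine it with rejection sampling so that only yes-or-no questions are asked, and these are seldom in doubt.

Sections 2 to 4 prove Theorem 1. Section 5, which is not needed for that proof, shows that the same approach reaches the range of [3] in linear time. A *test* is one yes-or-no question.

**Theorem 2** *For $k>3\Delta$ there is an exact sampling algorithm that makes at most $\frac{k}{k-3\Delta}\,\Delta n$ tests on average.*

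## 2 The Model

Set $s=k-\Delta\ge1$. An *instance* $I$ is an induced subgraph of $G$ together with a list $L(v)$ of colors at each node, such that

$$|L(v)|\ge \deg_I(v)+s\quad\text{for all } v. \tag{1}$$

The graph $G$ with all $k$ colors on every list is an instance. A *coloring* of $I$ is a proper coloring from the lists. Let $Z(I)$ be the number of colorings, with $Z=1$ for the empty graph. Greedy coloring shows that $Z(I)>0$. Let $p_I(v,c)$ be the probability that $v$ has color $c$ in a uniform coloring of $I$.

Deleting $v$ gives an instance $I-v$, in which each former neighbor of $v$ has a color to spare in (1). So we may erase a color $c$ from the lists of any of these neighbors and still have an instance. For $c\in L(v)$, erasing it from all of them is called *fixing $v$ to $c$*, and the result is written $I^{v=c}$. The colorings of $I^{v=c}$ correspond to the colorings of $I$ in which $v$ has color $c$. Hence

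$$p_I(v,c)=Z(I^{v=c})/Z(I).$$

## 3 The Algorithm for $k$-Colorings

The procedure COLOR below chooses a color for one node. To *sample* a set of nodes, we take them in turn, call COLOR for each on the current instance, and fix the node to the color returned. The algorithm is to sample $V$.

> **COLOR**$(I,v)$
>
> 1. Choose $c$ uniformly from $L(v)$, and set $J=I-v$.
> 2. For each neighbor $w$ of $v$ in turn: if TEST$(J,w,c)$ says yes, go back to line 1; otherwise erase $c$ from the list of $w$ in $J$.
> 3. Return $c$.

> **TEST**$(J,w,c)$
>
> 1. Draw $U$ uniformly from $[0,1]$. If $U>1/s$, say no and stop.
> 2. Sample the neighbors of $w$ in a scratch copy of $J$. Let $L'$ be the list left at $w$.
> 3. Say yes if $c\in L'$ and $U\le1/|L'|$, and no otherwise.

All random choices are independent. A *trial* is one pass through lines 1 and 2 of COLOR, and it is *accepted* if it reaches line 3. Instances need not actually be copied, since changes can be recorded and undone. A trial therefore costs $O(\Delta)$ list operations and random draws, apart from the trials nested inside it.

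**Lemma 1** *On every instance $I$, both procedures halt with probability 1, and*

$$P(\mathrm{COLOR}(I,v)\text{ returns }c)=P(\mathrm{TEST}(I,v,c)\text{ says yes})=p_I(v,c).$$

**Proof.** We use induction on the number of nodes of $I$, treating COLOR first. It calls TEST only on smaller instances, and not at all if $I$ has one node.

By induction, the test at $w$ says no with probability $1-p_J(w,c)$. This is exactly the factor by which $Z(J)$ shrinks when $c$ is erased from the list of $w$. During an accepted trial $J$ passes from $I-v$ to $I^{v=c}$, so these factors telescope. A trial thus proposes and accepts a given $c\in L(v)$ with probability

$$\frac1{|L(v)|}\cdot\frac{Z(I^{v=c})}{Z(I-v)} . \tag{2}$$

This is positive and proportional to $p_I(v,c)$. Successive trials are independent, so COLOR halts and returns $c$ with probability $p_I(v,c)$.

COLOR is now known to be correct on instances no larger than $I$. By the chain rule, sampling any set of nodes of $I$ gives them the joint distribution they have in a uniform coloring. In TEST$(I,v,c)$ that set is the neighborhood of $v$. Given the colors of its neighbors, $v$ is uniform on $L'$, so

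$$p_I(v,c)=E\left[\frac{\mathbf 1(c\in L')}{|L'|}\right].$$

This would be the probability of yes if lines 2 and 3 were always run. Stopping at line 1 never changes the answer, because $|L'|\ge s$ by (1). □

In particular, sampling $V$ gives an exactly uniform coloring of $G$.

## 4 Running Time of the Algorithm

Let $R$ be the total number of trials, at all depths of the recursion.

**Lemma 2** *If $k>\Delta(\Delta+2)$, then $E[R]\le M$, and for all $y\ge 1$,*

$$P(R>yM)\le\exp\left(-\frac{n(y-1)}{\Delta(\Delta+1)}\right).$$

**Proof.** Let the tests take their numbers in order from an independent uniform sequence $U_1,U_2,\ldots$, and call $U_i$ *small* if $U_i\le1/s$. The algorithm itself calls COLOR $n$ times. A test that draws a small number calls it at most $\Delta-1$ times, since $w$ has already lost its neighbor $v$. That test may also force one retrial by saying yes. Other tests start no trials. So at every moment,

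$$\#\{\text{trials begun}\}\le n+\Delta\cdot\#\{\text{small numbers drawn}\}. \tag{3}$$

Put $t=yM$, and let $X$ be the number of small $U_i$ with $i\le\Delta t$. Suppose $R>t$. When trial $\lfloor t\rfloor+1$ begins, at most $\Delta t$ numbers have been drawn, so (3) gives $X>(t-n)/\Delta$. Since $X$ is binomial and $e^{1/(\Delta+1)}\le1+1/\Delta$,

$$E\left[e^{X/(\Delta+1)}\right]\le\left(1+\frac1{\Delta s}\right)^{\Delta t}\le e^{t/s}.$$

Markov's inequality and the identity $1-\Delta(\Delta+1)/s=n/M$ now give

$$P(R>t)\le\exp\left(\frac ts-\frac{t-n}{\Delta(\Delta+1)}\right)=\exp\left(-\frac{n(y-1)}{\Delta(\Delta+1)}\right).$$

In particular $E[R]$ is finite. At most $\Delta R$ numbers are drawn in all, and the event that $U_i$ is drawn is independent of its value. So on average at most $\Delta E[R]/s$ small numbers are drawn. By (3), $E[R]\le n+\Delta^2E[R]/s$, and hence $E[R]\le n/(1-\Delta^2/s)\le M$. □

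**Proof of Theorem 1.** The output is exact by Lemma 1, and it is ready after $T_0=R/\Delta$ steps. Since $n\ge\Delta+1$, Lemma 2 with $\Delta y$ in place of $y$ gives

$$P(T_0>yM)\le e^{1-y}\qquad(y\ge1).$$

(If $n\ge\Delta(\Delta+1)$, Lemma 2 gives the same inequality for $T_0=R$.)

The theorem measures the tail against the actual mean. To put the bound in that form, let the algorithm hold its output until time $3M$, so that $T=\max\{T_0,3M\}$. Then, as $n\ge 2$,

$$3M\le E[T]\le 3M+M\int_3^\infty e^{1-y}\,dy<4M\le 8M\ln n .$$

For $\delta\ge1$,

$$P(T>\delta E[T])\le P(T_0>3\delta M)\le e^{1-3\delta}\le e^{-2\delta}<(1/4)^\delta. \qquad\square$$

## 5 A Second Algorithm for $k$-Colorings

The first algorithm needs about $\Delta^2$ colors because a doubtful test samples an entire neighborhood. We now keep COLOR and replace TEST by a procedure that samples only a constant number of neighbors on average. It counts blocked colors by their first occurrences, as is done in [2], and it divides by a probability using a loop familiar from Bernoulli factories.

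Let $W$ be a set of nodes, each with a color to spare in (1). To *clear $c$ from $W$*, proceed as in line 2 of COLOR: test the nodes in turn, fail at the first yes, and erase $c$ after each no. If the tests are correct, the same telescoping shows that clearing succeeds with the probability that a uniform coloring does not use $c$ on $W$.

Below, $u_1,\dots,u_d$ are the neighbors of $w$ in $J$, $\ell=|L(w)|$, and $\sigma=\ell-d\ge s$. The procedure stops as soon as it gives an answer.

> **TEST**$(J,w,c)$, second version
>
> 1. If $c\notin L(w)$, say no. Otherwise say no with probability $1-1/\sigma$.
> 2. In a copy of $J-w$, clear $c$ from $\{u_1,\dots,u_d\}$. If this fails, say no.
> 3. Choose $j$ uniformly from $\{1,\dots,\ell\}$. If $j>d$, say yes.
> 4. In a fresh copy of $J-w$, sample $u_j$, obtaining a color $b$, and then clear $b$ from $\{u_1,\dots,u_{j-1}\}$. If this succeeds and $b\in L(w)$, go back to line 3. Otherwise say no.

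Deleting $w$ gives each $u_i$ a color to spare, and fixing $u_j$ does not use it up. So both clearings are allowed.

**Proof of Theorem 2.** For exactness we repeat the induction of Lemma 1. The argument for COLOR is unchanged, and the new TEST makes calls only on smaller instances. We may assume $c\in L(w)$.

Let $f_j$ be the probability that, in a uniform coloring of $J-w$, the color of $u_j$ lies in $L(w)$ and is not used on $u_1,\dots,u_{j-1}$. The expected number of colors available to $w$ is then

$$\frac{Z(J)}{Z(J-w)}=\ell-\sum_{j=1}^d f_j .$$

Given $j$, line 4 returns to line 3 with probability $f_j$. So the loop halts, and it ends in yes with probability $\sigma/(\ell-\sum_j f_j)$. Altogether the test says yes with probability

$$\frac1\sigma\cdot\frac{Z(J^{w=c})}{Z(J-w)}\cdot\frac{\sigma Z(J-w)}{Z(J)}=p_J(w,c).$$

For the running time, put $x=\Delta/s<1/2$ and $K=1/(1-2x)$. We claim that a call to TEST leads to at most $K$ tests on average, counting itself. Assume this for smaller instances, so that clearing $i$ nodes there costs at most $iK$.

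Every coloring of $I-v$ extends to $v$ in at least $|L(v)|-\deg_I(v)$ ways. Summing (2) over $c$ therefore shows that a trial is accepted with probability at least $s/(s+\Delta)=1/(1+x)$. By Wald's identity, a call to COLOR costs at most $(1+x)\Delta K$ on average.

Once the loop is entered, line 3 runs at most $\ell/\sigma$ times on average, so each $j$ is chosen at most $1/s$ times on average. The expected cost of TEST is thus at most

$$1+\frac Ks\left[\Delta+\frac1s\sum_{j=1}^{\Delta}\big((1+x)\Delta+j-1\big)\right]\le1+Kx\left(1+\tfrac32x+x^2\right)\le1+2xK=K .$$

This proves the claim. On average the $n$ top-level calls to COLOR cost at most $n(1+x)\Delta K=\frac{k}{k-3\Delta}\Delta n$ tests. □
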